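# Inferring Decision Lists over Arbitrary Tree Patterns with Subexponentially Many Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Kobayashi, Hori and Ohsuga proved that decision lists over *regular* tree patterns are polynomial time inferable in the limit. We allow repeated variables and bound the number of wrong guesses. Let the target list have $s$ rules and total size $\ell$, and let the examples have at most $n$ nodes. We give a consistent and conservative machine with polynomial update time which outputs decision lists and makes $n^{O(\min(s,\sqrt{\ell}))}$ errors. On regular targets it makes $n^{O(1)}2^{O(\sqrt{\ell\log n})}$ errors, and we prove unconditionally that this exponent is optimal for machines that output decision lists. A second machine, which uses a wider class of guesses, makes $n^{O((n\log 2s)^{2/3})}$ errors on arbitrary targets and $n^{O(\sqrt{n\log 2s})}$ errors on regular ones. In particular, polynomial-size decision lists and decision trees over arbitrary tree patterns are PAC learnable in time $2^{\tilde O(n^{2/3})}$.

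## 1 Introduction

Many objects that a learning system has to classify, such as the subgoals of a logic program, are trees. Decision lists over tree patterns were proposed for this task in [Kobayashi *et al.*, 1993]. Theorem 6 of that paper states that DLRTP, the class of lists in which no pattern repeats a variable, is polynomial time inferable in the limit.

That theorem leaves two questions. The first concerns repeated variables, which are needed to say that two arguments are equal. For the full class DLTP, the paper gives only a heuristic. The second concerns the speed of convergence. Polynomial update time says little by itself, because a machine can postpone its work [Pitt, 1989]. One also needs to know how often the guess is wrong, and the original proof uses only the finiteness of the set of lists of bounded height.

This paper addresses both questions. The table gives our bounds on the number of errors. The machines behind the upper bounds are consistent and conservative, have polynomial update time, and are not told $n$, $s$ or $\ell$.

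| Target | Guesses | Errors | Theorem |
|---|---|---|---|
| DLTP | decision lists | $n^{O(\min(s,\sqrt\ell))}$ | 1 |
| DLRTP | decision lists | $n^{O(1)}2^{O(\sqrt{\ell\log n})}$ | 1 |
| DLTP | sieved lists | $n^{O((n\log 2s)^{2/3})}$ | 2 |
| DLRTP | sieved lists | $n^{O(\sqrt{n\log 2s})}$ | 2 |
| DLRTP, $(\log n)^2\le\ell\le n^{0.9}$ | decision lists | at least $2^{\Omega(\sqrt{\ell\log n})}$ | 3 |

Section 2 fixes the notation. Section 3 gives the algorithms, their analysis and the lower bound. Section 4 compares the results with earlier work.

## 2 Decision Lists over Tree Patterns

Fix a finite set $\Sigma$ of functors of arity at most $a$, and a finite set $C$ of classes. Implied constants may depend on both. We write $\log$ for $\log_2$ and assume $n\ge2$.

A *tree pattern* is a term built from functors and variables. It is *regular* if no variable occurs twice. Its *size* is its number of nodes. As in the original paper, the objects to be classified, called *instances*, are themselves tree patterns. An instance $x$ *matches* $P$ if $x=\theta(P)$ for some substitution $\theta$. We identify patterns that differ by a renaming of variables, so the set $I_n$ of instances of size at most $n$ is finite.

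A *decision list* is a sequence of rules $(P_1,c_1),\dots,(P_s,c_s)$, where $c_i\in C$ and $P_s$ is a variable. It gives $x$ the class of the first rule that $x$ matches. Its size $\ell$ is the sum of the sizes of its patterns. DLTP is the class of functions defined by such lists, and DLRTP is the subclass defined with regular patterns.

An inference machine starts with a constant guess. It reads a presentation of the target $f$, that is, a sequence of examples $(x,f(x))$ in which every instance occurs, and outputs a guess after each example. It is *consistent* if each guess agrees with the examples read so far. It is *conservative* if it keeps a guess until an example contradicts it.

**Definition 1** A machine *infers a class in polynomial time in the limit* if it is consistent and conservative, computes each guess in time polynomial in the total length of the examples read, and converges to a correct guess on every presentation of every member of the class. An *error* is an example that the preceding guess misclassifies.

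For such a machine, the errors are exactly the changes of guess.

We shall break patterns into elementary conditions. The *position* of a node is the sequence $(g_1,i_1)\cdots(g_d,i_d)$ of functors and argument numbers on the path from the root to that node. Let $Pos(x)$ be the set of positions of $x$.

**Definition 2** The *functor atom* $[\pi,g]$ holds for $x$ if $\pi\in Pos(x)$ and the node at $\pi$ has label $g$. Its *child positions* are $\pi(g,i)$ for $1\le i\le arity(g)$. The *equality atom* $[\pi=\pi']$ holds for $x$ if both positions belong to $Pos(x)$ and carry identical subtrees. $F(x)$ is the set of functor atoms that hold for $x$.

At most $p=n|\Sigma|+n^2$ atoms can be formed on the positions of one member of $I_n$.

An instance matches $P$ exactly when it satisfies $F(P)$ and the equality atoms joining occurrences of the same variable of $P$. Conversely, a satisfiable conjunction of atoms is equivalent to a pattern, obtained by unifying the paths that its atoms describe. The unifier can be computed as a directed acyclic graph in polynomial time [Paterson and Wegman, 1978], and its size can be found before it is expanded. If that size exceeds $n$, the conjunction is false on $I_n$. Thus a list whose tests are conjunctions can be converted, in time polynomial in its length and $n$, into a decision list that agrees with it on $I_n$.

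Lists are also closed under branching. To represent "if $\tau$ then $h$, else $h'$" for a conjunction $\tau$, add $\tau$ to every test of $h$ and append $h'$. The numbers of rules simply add. In particular, a decision tree over tree patterns with $s$ leaves is equivalent to a decision list with at most $s$ rules.

## 3 Theoretical Results

### 3.1 From Counterexamples to Inference Machines

A *learner* $Q(n,k)$, where $1\le k\le n$, is an algorithm that repeatedly displays a hypothesis and waits for a counterexample $(x,f(x))$ with $x\in I_n$. It may stop and report *failure*. Its hypotheses must be evaluable in polynomial time on all instances. We call $Q$ *bounded* if its total running time is $n^{O(k)}$, whatever counterexamples it receives.

The following lemma uses the postponement technique of [Pitt, 1989].

**Lemma 1** Let $Q$ be bounded. Suppose that for every $f\in$ DLTP and $N\ge2$ there is $\kappa_f(N)\le N$ such that $Q(N,\kappa_f(N))$ never fails on $f$. Then some machine infers DLTP in polynomial time in the limit, using decision lists and hypotheses of $Q$ as guesses. On any sequence of examples of $f$ from $I_n$, its number of errors is at most
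$$\sum_{N=2,4,8,\dots;\ N<2n}N^{O(\kappa_f(N))}. \tag{1}$$

**Proof**

Let $R$ be the process that runs $Q(N,1),Q(N,2),\dots$, moving on after each failure. Initially $N=2$. When a counterexample lies outside $I_N$, the process raises $N$ to the least sufficient power of two and starts again with $Q(N,1)$. On counterexamples from $I_n$, its total number $T$ of steps is bounded by (1).

The machine acts only at errors. At its $j$th error, with current sample $S$, it does the following.

1. If $R$ is waiting with a hypothesis that misclassifies a member of $S$, give that example to $R$. Then, unless $R$ is waiting, run it for one step.
2. If $j$ is even and one of the first $j$ strings, in order of length, encodes a decision list consistent with $S$, output the first such list.
3. Otherwise, if $R$ is waiting with a hypothesis consistent with $S$, output it.
4. Otherwise, output $S$ itself as a list, with each pattern placed before its proper generalizations and a default rule at the end.

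Every guess is consistent with $S$. Since $R$ has run for at most $j$ steps, the update time is polynomial.

Suppose that $R$ takes no step at an odd error. Then its hypothesis is consistent with $S$ and is output. The next error refutes this hypothesis, so $R$ takes a step then. Hence there are at most $2T+1$ errors.

Finally, suppose that a presentation causes infinitely many errors. Consider the first string that encodes a list for $f$. Every earlier list is eventually refuted, so step 2 eventually outputs this one. No error can follow, a contradiction. The machine therefore converges, and its last guess is correct because it agrees with the whole presentation. $\square$

It remains to construct bounded learners for which $\kappa_f$ is small.

### 3.2 Learning along a Test Tree

Fix $n$, $k$ and the target $f$. For $y\in I_n$, the *pool* $B_k(y)$ consists of the following tests.

1. Conjunctions of a sequence of at most $k$ functor atoms followed by at most $k$ equality atoms, in which every position used belongs to $Pos(y)$ or is a child position of an earlier functor atom.
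2. Regular patterns of size at most $k\log n$.

In the first case at most $n+ak$ positions are available for each atom. In the second, a pattern is determined by its preorder word over $\Sigma$ and one variable symbol. So the pool has $n^{O(k)}$ members and can be listed in that time. It contains every pattern of size at most $k$, including the test *true*.

**Definition 3** A *test tree* for a nonempty set $A\subseteq I_n$ is a binary decision tree over atoms with the following properties.

- Every node is reached by some member of $A$.
- The positions of the atom tested at a node belong to every member of $A$ that reaches it.
- One of the two edges leaving each internal node is designated as *paid*.

The *cost* of the tree is the largest number of paid edges on a path. The set $A$ is *0-simple* if, for every $y\in A$, the function $f$ agrees on $A$ with a list whose tests belong to $B_k(y)$. It is *$r$-simple* if it has a test tree of cost at most $r$ such that the set reaching each leaf is 0-simple.

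The atoms on a path are distinct, and all are formed on the positions of any instance that reaches its end. Hence a test tree has depth at most $p$. We shall describe test trees as strategies for asking questions. A question that has the same answer on the whole current set creates no node and costs nothing.

The next algorithm adapts the level method of [Helmbold *et al.*, 1990] and [Simon, 1995]. There are exponentially many atoms, so each level takes its atoms from one counterexample.

**Algorithm** $Learn_0$

1. Display a constant hypothesis.
2. On the first counterexample $y$, create $b=|B_k(y)|$ levels, each containing all rules in $B_k(y)\times C$. From now on, display the concatenation of the levels, followed by a default rule.
3. On each later counterexample, delete the rule that classified it. Fail if this is the default rule.

**Algorithm** $Learn_r$, for $r\ge1$

The algorithm keeps a sequence of levels, initially empty. A level is a sequence of *entries*, each consisting of a guard and its own copy of $Learn_{r-1}$. The hypothesis classifies $x$ by the hypothesis of the first entry whose guard holds for $x$, and by a default class if there is none. A counterexample $x$ is treated as follows.

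1. If some guard holds for $x$, pass $x$ to the first such entry. Delete the entry if its learner fails.
2. Otherwise, append a new level. It has one entry for each atom on $Pos(x)$, one for the negation of each such atom, and one with guard *true*. Fail if this would be level $p+2$.

**Lemma 2** $Learn_r$ has total running time $n^{O(r+k)}$, including the conversion of its hypotheses into decision lists. It never fails if all its counterexamples belong to one $r$-simple set.

**Proof**

Each learner creates at most $(p+1)(2p+1)$ entries, so $n^{O(r)}$ learners are created altogether. Every counterexample is passed down until it opens a level, causes a failure, or reaches a copy of $Learn_0$. Such a copy receives at most $b^2|C|+2$ counterexamples. There are therefore $n^{O(r+k)}$ counterexamples in all. Each hypothesis is a decision tree over atoms with $n^{O(r)}$ leaves, each carrying a list of $n^{O(k)}$ rules. Section 2 converts it into a decision list within the stated time.

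We prove the second claim by induction on $r$. For $r=0$, let $(q_1,c_1),\dots,(q_u,c_u)$ be a correct list with distinct tests from $B_k(y)$, the last being *true*. Then $u\le b$. The copy of $(q_j,c_j)$ in level $j$ is never deleted. Indeed, as long as the corresponding copies in the earlier levels are present, any instance that it classifies falsifies $q_1,\dots,q_{j-1}$ and so has class $c_j$. The default rule is therefore never reached.

For $r\ge1$, take a test tree for the given set. Let $v_1,\dots,v_{d+1}$ be the path of unpaid edges from its root to a leaf, so that $d\le p$. For $j\le d$, let $\gamma_j$ be the atom or negated atom that selects the paid edge at $v_j$. Let $\gamma_{d+1}$ be *true*. We claim that level $j\le d+1$, once opened, always contains an entry with guard $\gamma_j$.

As long as this holds for the earlier levels, every counterexample that passes those levels reaches $v_j$. In particular, the one that opens level $j$ has the positions of $\gamma_j$, so the entry is created. The counterexamples given to this entry all reach the paid child of $v_j$, or the leaf $v_{d+1}$ if $j=d+1$. The set reaching that node is $(r-1)$-simple, so the entry is never deleted. This proves the claim. Since $\gamma_{d+1}$ is *true*, level $d+2$ is never needed. $\square$

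### 3.3 A Bound in the Size of the Target

**Theorem 1** There is a machine that infers DLTP in polynomial time in the limit and outputs only decision lists. For a target with $s$ rules and size $\ell$, it makes $n^{O(\min(s,\sqrt\ell))}$ errors on any sequence of examples from $I_n$. If the target list is regular, it also makes at most $n^{O(1)}2^{O(\sqrt{\ell\log n})}$ errors.

**Proof**

Let $Q(n,k)$ be $Learn_k$, which is bounded by Lemma 2. Patterns of size greater than $n$ match nothing in $I_n$, and we discard them. For $k=n$ the pool contains all the others, so $Q(n,n)$ never fails.

Call a target pattern *small* if it has size at most $k$, or if it is regular and has size at most $k\log n$. Call it *large* otherwise. We show that $I_n$ is $k$-simple when at most $k$ patterns are large.

Treat the large patterns one at a time. For each, ask its functor atoms from the root downward, then its equality atoms, and stop at the first answer "no". These answers are the paid edges. The positions in each question exist because the functor atoms above them have been confirmed. The cost is at most $k$. At each leaf, every large pattern is constantly true or constantly false, and every small pattern belongs to the pool. Hence the leaves are 0-simple.

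At most $k$ patterns are large if $k\ge s$ or $k\ge\sqrt\ell$. For a regular list, $k\ge\sqrt{\ell/\log n}$ suffices. Lemmas 1 and 2 now give both bounds. $\square$

### 3.4 A Bound in the Size of the Examples

For long lists, say with $s\ge n^2$, Theorem 1 gives no subexponential bound in $n$. We now make the exponent depend only logarithmically on $s$. Two obstacles must be removed. The target patterns may occupy far more than $n$ positions, and they may have almost no equality atoms in common.

The first obstacle is removed by hashing, as in [Carter and Wegman, 1979]. Encode the functor atoms of depth less than $n$ by distinct nonnegative integers below $2^{cn}$, for a constant integer $c$. A *sieve* is a set of such atoms of the form
$$Z=\{\tau:(u\tau+v)\bmod q<\lfloor q/(4n)\rfloor\},$$
where $q$ is one of the first $4cn^3$ primes exceeding $4n$, and $0\le u,v<q$. There are $n^{O(1)}$ sieves. To draw a random sieve, choose $q$ uniformly and then choose $u,v$ uniformly.

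**Lemma 3** Let $F$ and $T$ be disjoint sets of such atoms, with $|F|\le n$ and $|T|=t\le n$. A random sieve misses $F$ and meets $T$ with probability at least $t/(32n)$.

**Proof**

There are fewer than $2n^2$ pairs in $F\cup T$, and the difference of each pair has fewer than $cn$ prime factors. So, with probability at least $1/2$, these atoms are distinct modulo $q$. For such a $q$, the events $\tau\in Z$ are pairwise independent and have a common probability $\delta\in[1/(8n),1/(4n)]$. For each $\tau\in T$,
$$\Pr[Z\cap(F\cup T)=\{\tau\}]\ge\delta-2n\delta^2\ge 1/(16n).$$
These $t$ events are disjoint, and the lemma follows. $\square$

We turn to the second obstacle. At a node of a test tree, call a target pattern *alive* if it is matched by some instance that reaches the node, and *dead* otherwise.

**Lemma 4** Let $A\subseteq I_n$ be nonempty, let $V$ be the set of positions common to its members, and let $t\ge256$. For each target pattern $P$, let $E_P$ be the conjunction of the equality atoms of $P$ whose two positions lie in $V$. Then $A$ has a test tree of cost at most $121\,n\log(2s)/\sqrt t$ with the following property. At every leaf, $E_P$ is equivalent, for each alive $P$, to a conjunction of at most $t$ equality atoms on $V$.

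**Proof**

All questions are equality atoms on $V$. The answers "yes" received so far generate a partition of $V$ into *blocks*. Positions in one block carry the same subtree in each current instance, so we may speak of comparing two blocks.

The atoms of $E_P$ generate an equivalence relation on the blocks, and we say that $P$ *relates* equivalent blocks. The *rank* of $P$ is the number of blocks minus the number of equivalence classes. On the current set, $E_P$ is equivalent to that many equalities. Ranks never increase. Call $P$ *long* if it is alive and has rank greater than $t$. We must eliminate the long patterns.

The strategy works in phases. A phase that begins with $m$ long patterns ends when at most $m/2$ remain. There are at most $\log(2s)$ phases, so it suffices to bound the cost of one phase by $121n/\sqrt t$.

*Placed blocks.* During a phase some blocks are *placed*; at its start none is. We maintain that any two distinct placed blocks carry different subtrees in every current instance. To *place* a block $K$, compare it with the placed blocks in turn until the answer is "yes", and designate "yes" as the paid edge. Either $K$ merges with a placed block, or it differs from all of them and becomes a new placed block. This costs at most one. Any block formed by merging with a placed block is placed.

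An alive pattern cannot relate two distinct placed blocks. An unplaced block is *linked in $P$* if $P$ relates it to a placed block. It is *loose in $P$* if it is not linked but $P$ relates it to some other block. The rank of an alive pattern is at most its number of linked blocks plus its number of loose blocks.

*The steps.* Put $\theta=m\sqrt t/n$. Repeat the first applicable step below until the phase ends.

**(a)** If two distinct blocks are related by at least $\theta$ long patterns, compare them, with "no" as the paid edge. That answer kills at least $\theta$ long patterns.

**(b)** If an unplaced block $K$ is linked in at least $2\theta$ long patterns, place it. One of these patterns can survive only if $K$ merges with the placed block to which that pattern relates it. Since (a) does not apply, fewer than $\theta$ survive. So at least $\theta$ long patterns die.

**(c)** Otherwise, the long patterns have at most $2\theta n=2m\sqrt t$ linked blocks in total, counted pattern by pattern. Call a long pattern *light* if it has fewer than $8\sqrt t$ linked blocks. At most $m/4$ long patterns are not light, so more than $m/4$ are light. Each light pattern has at least $t-8\sqrt t\ge t/2$ loose blocks. Hence some block $K$ is loose in at least $mt/(8n)$ light patterns. Place $K$.

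Each step merges two blocks, places a block, or kills a pattern, so the phase ends. The steps of types (a) and (b) have total cost at most $m/\theta=n/\sqrt t$.

*Counting the steps of type* (c). In such a step, for each light $P$ in which $K$ is loose, choose another block $K'$ that $P$ relates to $K$, and create a *mark* $(P,K')$. Erase this mark as soon as $P$ ceases to be long, or $K'$ is placed or takes part in a merger.

Before the step, $K'$ was not linked in $P$. After the step it is linked in $P$ for as long as the mark exists. In particular, the existing marks are distinct. They satisfy two bounds.

- A pattern receives at most one mark per step, and only while it is light. So it never carries more than $8\sqrt t+1\le9\sqrt t$ marks.
- Just before a step of type (c), a block carries fewer than $2\theta$ marks, since (b) does not apply. It receives fewer than $\theta$ new ones, since (a) does not apply. So it never carries more than $3\theta$ marks.

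Each of the $m$ patterns ceases to be long at most once, which accounts for at most $9m\sqrt t$ erased marks. Fewer than $2n$ different blocks exist during the phase, and a block receives no marks after it is merged or placed. The marks erased for these reasons, together with those left at the end, therefore number at most $6n\theta=6m\sqrt t$.

Thus at most $15m\sqrt t$ marks are created. Each step of type (c) creates at least $mt/(8n)$ of them, so there are at most $120n/\sqrt t$ such steps. This completes the proof. $\square$

The *cell* of a set of sieves consists of those $y\in I_n$ for which $F(y)$ misses all of them. A *sieved list* is a sequence of pairs, each consisting of a cell, given by its sieves, and a decision list. It classifies an instance by the list of the first cell that contains it, and by a default class if there is none. It can be evaluated in polynomial time.

**Algorithm** $SieveLearn(n,k)$

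1. For every set of at most $k$ sieves, create an entry consisting of its cell and a copy of $Learn_k$.
2. Display the sieved list formed by the entries.
3. Pass each counterexample to the first entry whose cell contains it, and delete that entry if its learner fails. Fail if there is no such entry. Otherwise return to step 2.

There are $n^{O(k)}$ entries, so this learner is bounded. By Lemma 2, an entry with a $k$-simple cell is never deleted. Hence the learner never fails if the $k$-simple cells cover $I_n$.

**Theorem 2** There is a machine that infers DLTP in polynomial time in the limit, with decision lists and sieved lists as guesses, and has the following property. For a target with $s$ rules, it makes $n^{O((n\log2s)^{2/3})}$ errors on any sequence of examples from $I_n$. If the target list is regular, it makes $n^{O(\sqrt{n\log 2s})}$ errors.

**Proof**

Again discard the patterns of size greater than $n$. Put $\lambda=\ln(2s)$. Let $t=\lceil\sqrt{n\lambda}\,\rceil$ in the regular case, and $t=\max(256,\lceil(n\lambda)^{2/3}\rceil)$ in the general case. In both cases $n\lambda/t\le t$.

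By Lemma 1, it suffices to show that $SieveLearn(n,k)$ never fails for $k=\min(n,c't)$, where $c'$ is a sufficiently large constant. If $k=n$, the cell $I_n$ of the empty set of sieves is 0-simple. So assume $k=c't<n$. Fix $x\in I_n$. We construct a $k$-simple cell containing $x$.

*Choosing the cell.* Call a target pattern $P$ *far* if $|F(P)\setminus F(x)|\ge t$. By Lemma 3 and averaging, for any collection of far patterns there is a sieve that misses $F(x)$ and meets $F(P)$ for at least a fraction $t/(32n)$ of the collection. Choose such sieves repeatedly, each time for the far patterns not yet met. After at most $\lceil32n\lambda/t\rceil\le k$ choices, at most $se^{-\lambda}<1$ far patterns remain. The resulting cell contains $x$, and none of its members matches a far pattern. We build a test tree for this cell in two stages.

*Functor atoms.* Call a functor atom *settled* if it holds on the whole current set. Call an alive pattern $P$ *wide* if $F(P)\cap F(x)$ contains at least $t$ unsettled atoms. Suppose that wide patterns exist. Since $|F(x)|\le n$, some unsettled atom $\tau$ belongs to at least a fraction $t/n$ of them.

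The position of $\tau$ determines the functor atoms on the path above it, and every pattern containing $\tau$ contains these too. Let $\tau'$ be the highest unsettled atom among them and $\tau$. Its position belongs to every current instance, because the atoms above it are settled. Ask $\tau'$, with "no" as the paid edge. Both answers occur, and "no" kills at least a fraction $t/n$ of the wide patterns.

No pattern ever becomes wide. Repeating this step therefore removes all wide patterns at cost at most $\lceil n\lambda/t\rceil\le t$. Let $A$ be the set reaching a leaf of this stage. Every alive pattern $P$ is now neither far nor wide, so its set $U_P$ of unsettled functor atoms has fewer than $2t$ members.

Let $V$ be the set of positions common to $A$. It contains the root and the child positions of all settled atoms. Hence every position of $P$ outside $V$ is a child position of an atom of $U_P$. If the target is regular, each alive $P$ is equivalent on $A$ to the conjunction of $U_P$, which belongs to $B_k(y)$ for every $y\in A$. Then $A$ is 0-simple, and the regular case is proved.

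*Equality atoms.* In the general case, attach at $A$ the tree of Lemma 4. Its cost is $O(n\lambda/\sqrt t)=O(t)$. At any of its leaves, an alive pattern $P$ is equivalent to the conjunction of the following atoms:

- the fewer than $2t$ atoms of $U_P$;
- at most $t$ equalities on $V$, which replace $E_P$;
- at most $2at$ further equalities, which join each variable occurrence outside $V$ to a fixed occurrence of the same variable, chosen in $V$ if possible.

For large $c'$, this conjunction belongs to $B_k(y)$ for every $y$ at the leaf, and the total cost is at most $k$. So the cell is $k$-simple. $\square$

An algorithm that learns from equivalence queries in total time $T$ yields a PAC learning algorithm with the same hypotheses, running in time polynomial in $T$, $n$, $1/\varepsilon$ and $\log(1/\delta)$ [Angluin, 1988]. Applying this to our two learners gives the following.

**Corollary 1** Decision lists with $s$ rules and decision trees with $s$ leaves over arbitrary tree patterns are PAC learnable on $I_n$ in time
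$$n^{O(\min\{s,\,(n\log 2s)^{2/3}\})}\,\mathrm{poly}(1/\varepsilon,\log(1/\delta)).$$
For fixed $s$ the time is polynomial and the hypotheses are decision lists.

Unlike the PAC theorem of [Kobayashi *et al.*, 1993], this needs neither regularity nor a bound on the number of variables in a pattern. Our hypotheses may have more rules than the target, so it does not conflict with their hardness result.

### 3.5 A Lower Bound

Assume that $\Sigma$ contains a binary functor and two constants $0,1$, and that $C$ contains two classes, also written $0,1$. For $N=2^d$, identify $\{0,1\}^N$ with the complete binary trees of depth $d$ whose leaves are these constants. The next lemma extends the approximate fingerprint argument of [Angluin, 1990] to decision lists with equality tests.

**Lemma 5** Let $h$ be a decision list with at most $H$ rules. Let $\alpha>0$, $\lambda=\ln(8H)$ and $\beta=\lambda/(\alpha N)$, and assume $\alpha+\beta\le1$. Then there are $y,z\in\{0,1\}^N$ such that $h(y)=h(z)$, $y$ has at most $5\lambda/\alpha$ zeros, and $z$ has at most $5\alpha N$ ones.

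**Proof**

Discard the rules that match nothing in $\{0,1\}^N$. Each remaining rule $q$ is a conjunction of conditions $x_i=0$, $x_i=1$ and $x_i=x_j$. Its equalities divide the coordinates into components.

Put each coordinate independently into a set $D_0$ with probability $\beta$, into a set $D_1$ with probability $\alpha$, and into neither otherwise. Consider the subcube on which the coordinates of $D_0$ are 0 and those of $D_1$ are 1. For $e\in\{0,1\}$, let $D_e(q)$ be the union of the components that meet $D_e$ or contain a coordinate that $q$ requires to be $e$. The rule $q$ is satisfiable on the subcube exactly when $D_0(q)$ and $D_1(q)$ are disjoint. In that case we say that $q$ *survives*.

Given $D_0$, the set $D_0(q)$ is determined, and each coordinate outside $D_0$ lies in $D_1$ independently with probability at least $\alpha$. Therefore
$$\Pr[q\text{ survives and }|D_0(q)\setminus D_0|>\lambda/\alpha]\le e^{-\lambda}=1/(8H).$$
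In the same way, the probability that $q$ survives and $|D_1(q)\setminus D_1|>\lambda/\beta$ is at most $1/(8H)$. By Markov's inequality, each of the events $|D_0|>4\beta N$ and $|D_1|>4\alpha N$ has probability at most $1/4$. All these probabilities, over all rules, sum to at most $3/4$. Fix an outcome that avoids every one of the events.

Let $q$ be the first surviving rule, which exists because the last rule survives. Let $y$ be 0 exactly on $D_0(q)$, and let $z$ be 1 exactly on $D_1(q)$. Both lie in the subcube and match $q$, so $h(y)=h(z)$. The number of zeros of $y$ is at most $4\beta N+\lambda/\alpha=5\lambda/\alpha$. The number of ones of $z$ is at most $4\alpha N+\lambda/\beta=5\alpha N$. $\square$

**Theorem 3** Let $M$ be a deterministic machine with polynomial update time whose guesses are decision lists over arbitrary tree patterns. For all sufficiently large $n$ and all $\ell$ with $(\log n)^2\le\ell\le n^{0.9}$, there is a regular target of size at most $\ell$ and a sequence of its examples from $I_n$ on which $M$ makes $2^{\Omega(\sqrt{\ell\log n})}$ errors. The implied constant depends on $M$.

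**Proof**

Let $N=2^d$ be the largest power of two with $2N-1\le n$, so that $n<4N$. Put
$$u=\lfloor\sqrt{\ell/(4d)}\rfloor,\qquad H=N^u,\qquad\alpha=N^{-1/30}/5.$$
Then $u$ tends to infinity with $n$. For large $n$, the parameters of Lemma 5 satisfy $\lambda\le ud$ and $\alpha+\beta\le1$.

Draw a random target $f$ with $u$ rules of class 1 and a last rule of class 0. Each of the $u$ rules requires the constant 1 at $u$ leaves, and all these leaves are chosen independently and uniformly. Such a rule is a regular pattern with at most $2ud+1$ nodes. Thus $f$ has size at most $4u^2d\le\ell$.

Let $y,z$ be any fixed trees satisfying the bounds of Lemma 5. Then
$$\Pr[f(z)=1]\le u(5\alpha)^u=uN^{-u/30}.$$
For large $n$, the probability that $y$ fails to match one random rule is at most
$$u\cdot\frac{5\lambda}{\alpha N}\le25u^2d\,N^{-29/30}\le N^{-1/30},$$
because $4u^2d\le\ell\le4N^{27/30}$. Hence $\Pr[f(y)=0]\le N^{-u/30}$.

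We now choose examples without looking at $f$. If the current guess $h$ has at most $H$ rules, take $y,z$ from Lemma 5. Present $(y,1)$ if $h(y)\ne1$, and $(z,0)$ otherwise. This example is an error of $M$, and it disagrees with $f$ with probability at most $uN^{-u/30}$.

There is a constant $c\ge1$ such that, after $j\ge1$ examples of a target from $I_n$, the guess of $M$ has at most $(jn)^c$ rules. Let $J=\lfloor N^{u/(60c)}\rfloor$. For large $n$,
$$JuN^{-u/30}<1\qquad\text{and}\qquad(Jn)^c\le H.$$
The first inequality shows that, throughout the first $J$ rounds, some choice of $f$ agrees with all the examples presented. The second shows that Lemma 5 applies in each of these rounds. So $M$ makes $J=2^{\Omega(ud)}=2^{\Omega(\sqrt{\ell\log n})}$ errors on a single target. $\square$

In this range, Theorems 1 and 3 show that the optimal number of errors for inferring DLRTP by decision lists with polynomial update time is $2^{\Theta(\sqrt{\ell\log n})}$.

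## 4 Related Research

The closest results on tree patterns concern unions, which are lists in which all rules but the last have the same class. [Goldman and Kwek, 2002] learns unions of a constant number of tree patterns with a polynomial mistake bound. [Arimura *et al.*, 1997] learns unions in polynomial time with the help of membership queries. Our machines use no membership queries, and they allow any number of rules and of alternations between classes. We know of no earlier subexponential error bound with polynomial update time for DLRTP or DLTP.

[Pitt, 1989] proposed counting prediction errors and showed how postponement weakens the requirement of polynomial update time. [Case and Kötzing, 2009] shows that consistency and conservativeness need not prevent postponement. Lemma 1 is an application of these ideas, and we regard the error bounds as the substance of our results.

Several of our tools come from Boolean learning. [Helmbold *et al.*, 1990] and [Simon, 1995] learn decision lists by levels, and the latter also learns trees of bounded rank over a given finite set of tests. Eliminating each term by one failed test, as in Theorem 1, appears in [Blum and Singh, 1990]. Branching on an atom shared by many long terms, as in the first stage of Theorem 2, is the method of [Bshouty, 1996].

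For DNF with $s$ terms in $v$ variables, [Hellerstein *et al.*, 2012] gives a proper algorithm with time $2^{O(\sqrt{v\log s}\log v)}$ and nearly matches it by sharpening [Angluin, 1990]. Without properness, [Klivans and Servedio, 2004] achieves $2^{\tilde O(v^{1/3})}$ for polynomial $s$. [Guijarro *et al.*, 2001] shows that equivalence queries alone do not suffice to learn monotone term decision lists properly in polynomial time.

We claim no improvement for Boolean DNF. On the other hand, Theorem 2 does not follow by treating atoms as Boolean variables. Trees of size $n$ have exponentially many possible positions. Even trees of one fixed shape can have $\Theta(n^2)$ equality atoms, for which a bound of the form $2^{\tilde O(\sqrt v)}$ is already exponential. The sieves and Lemma 4 overcome these two difficulties.

## 5 Conclusion

We extended polynomial time inference in the limit from regular patterns to all tree patterns, with error bounds that are subexponential in the size of the target and, for polynomially many rules, in the size of the examples. For regular targets, the exponent in terms of the target size is optimal up to a constant factor. With repeated variables it is optimal up to a factor $O(\sqrt{\log n})$.

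Two questions remain open. We do not know whether the bounds of Theorem 2 can be achieved with ordinary decision lists as guesses, or whether its exponent $2/3$ can be lowered to $1/2$. Theorem 3 does not apply to sieved lists.
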